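# The limit of control parametrization under continuous inequality constraints on the state and the control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control parametrization replaces an optimal control problem by a problem over step controls with $p$ pieces and variable switching times. We determine the limits of its global solutions in the presence of mixed state–control constraints. We assume continuously differentiable data and a rank condition on the active constraints along optimal relaxed controls. Terminal inequality constraints are allowed for almost every right-hand side. No convexity, uniqueness, second-order condition or continuity of the optimal control is required. We show that every limit minimizes an explicit functional $S$ over the optimal relaxed controls, and that the cost error is $(\min S)^2/(2p)+o(1/p)$. This gives a necessary and sufficient condition for the strong convergence of controls computed to accuracy $o(1/p)$. The functional $S$ can favour oscillation. We exhibit an open set of control-affine problems, including a convex one with a unique smooth optimal control, for which no subsequence of the suboptimal controls converges in $L^1$.

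*Key words:* Optimal control, Control parametrization, Mixed constraints, Relaxed controls, Singular arcs.

## 1 Introduction

The inputs available to a controller often depend on the current state. The torque of a motor falls with its speed, and the rate at which a stock can be drawn down depends on how much is left. Such limits are modelled by inequalities $h(x(t),u(t))\ge 0$ that must hold at all times. Necessary conditions for the resulting problems are surveyed by Hartl, Sethi, & Vickson (1995), but solutions usually have to be computed.

Control parametrization does this by optimizing over step controls (Goh & Teo (1988), Teo, Goh, & Wong (1991), Lin, Loxton, & Teo (2014)). Loxton, Teo, Rehbock, & Yiu (2009) developed the method for mixed constraints, with both the heights and the switching times as decision variables. Assuming a piecewise continuous optimal control and a strict feasibility condition, they proved that the costs converge. They also asked whether the suboptimal controls converge in some sense. Their answer was conditional: a piecewise continuous almost-everywhere limit, if there is one, is optimal.

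Other results address parts of this question. First-order error bounds for Euler discretizations of constrained problems are known under coercivity conditions (Malanowski, Büskens, & Maurer (1998), Dontchev, Hager, & Malanowski (2000)), which exclude singular arcs. Bourdin & Trélat (2023) prove convergence of states and costates for sampled-data problems without path constraints. Caponigro, Ghezzi, Piccoli, & Trélat (2018) bound the cost of suppressing chattering. The asymptotic placement of switching times near a smooth optimal control has been studied for linear systems (Bini & Buttazzo (2014)) and, in the preprint [20], for bilinear systems. Oscillation of computed controls on singular arcs is a familiar observation; see, for example, [21]. We know of no result that identifies the limit of the suboptimal controls when the optimal control may be singular, non-unique or relaxed.

We identify this limit under a rank condition on the control gradients of the active constraints (Definition 2.1). For an optimal relaxed control $\nu$ with constraint multipliers $\mu_j$, let

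$$S(\nu)=\int\Big(\sum_j\mu_j\,\Big|\frac{\partial h_j}{\partial x}f\Big|\Big)^{1/2}d\nu ,$$

where $f$ is the right-hand side of the dynamics. Theorem 7.1 shows that globally optimal step controls accumulate only at minimizers of $S$, and that their cost error is $(\min S)^2/(2p)+o(1/p)$. When $\min S>0$, it also gives the limiting distribution of the switching times. With terminal inequality constraints, the theorem holds for almost every right-hand side and needs no controllability assumption. Theorem 7.2 is the counterpart for equally spaced switching times and a free terminal state.

Because the square root is concave, the selected relaxed control need not be an ordinary control. Theorem 7.3 and Section 8 show that the exact solutions of the approximate problems can therefore oscillate with non-vanishing amplitude, and that this behaviour survives perturbation of the data.

Several ingredients are borrowed. The square-root rule for spacing interventions appears in scalar scheduling problems (Newell (1971)). Selecting minimizers by a first-order correction is the method of Anzellotti & Baldo (1993). Our construction uses the symmetric ordering of Strang (1968) and a rounding theorem of Bárány & Grinberg (1981). The main difficulty is that oscillations at scale $1/p$ move the state by order $1/p$, the very order to be computed. We must control their effect without any growth condition on the cost or any regularity of $\nu$ in time.

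## 2 Problem formulation

Consider the system

$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,T],\qquad x(0)=x^0, \tag{2.1}$$

where $x(t)\in\mathbb R^n$ and $u(t)$ belongs to a compact box $\Upsilon\subset\mathbb R^r$. The constraints are

$$h_j(x(t),u(t))\ge0,\quad j=1,\dots,m, \tag{2.2}$$

$$\psi(x(T))\le b, \tag{2.3}$$

where $b\in\mathbb R^q$. The case $q=0$ means that there is no terminal constraint. We include the bounds defining $\Upsilon$ among the constraints (2.2), so that

$$U(x):=\{u\in\mathbb R^r:h(x,u)\ge0\}\subset\Upsilon .$$

The cost is $J=\Phi(x(T))$. Subscripts $x$ and $u$ denote partial derivatives.

**Assumption 2.1.** The functions $f,h,\Phi,\psi$ are continuously differentiable, and $\|f(x,u)\|\le L(1+\|x\|)$ on $\mathbb R^n\times\Upsilon$ for some $L$.

This assumption is in force throughout. A *relaxed control* is a measure $\nu=dt\,\nu_t(du)$ on $Z:=[0,T]\times\Upsilon$, where each $\nu_t$ is a probability measure. Its trajectory solves $\dot x=\int f(x,u)\,\nu_t(du)$ with $x(0)=x^0$. A measurable control $u$ is identified with $dt\,\delta_{u(t)}$ and is called *ordinary*.

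We use three standard facts (see Warga (1972)). The set $\mathcal Y$ of relaxed controls is compact and metrizable under weak convergence. The trajectory depends continuously on $\nu$ in the uniform norm. Ordinary controls converge in $\mathcal Y$ to an ordinary control if and only if they converge to it in $L^1$.

Let $\mathcal R$ be the closed set of $\nu\in\mathcal Y$ for which $h(x(t),u)\ge0$ holds $\nu$-almost everywhere. A member of $\mathcal R$ that satisfies (2.3) is *feasible*.

**Problem P.** Minimize $J$ over the feasible relaxed controls.

Let $V(b)$ be the optimal value and $\mathcal M$ the set of solutions. If $V(b)<\infty$, then $\mathcal M$ is non-empty by compactness.

Let $\mathcal B_0$ be the set of $b$ near which $V$ is finite and at which it is differentiable. A real function on $\mathbb R^q$ that is non-increasing in each variable is differentiable almost everywhere (Chabrillac & Crouzeix (1987)). Applying this to $\min\{V,1+\max_{\mathcal Y}J\}$ shows that $\mathcal B_0$ contains almost every $b$ with $V(b)<\infty$. When $q=0$, every condition on $b$ below means only that Problem P is feasible.

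Write $I(x,u):=\{j:h_j(x,u)=0\}$. For an index set $I$, let $G_I$ be the matrix with rows $h_{j,u}$, $j\in I$.

**Definition 2.1.** A control $\nu\in\mathcal R$ with trajectory $x^*$ is *regular* if the following conditions hold.

- (R1) For every $t$ and every $u\in U(x^*(t))$, there is a $d\in\mathbb R^r$ such that $h_{j,u}(x^*(t),u)\,d>0$ for all $j\in I(x^*(t),u)$.
- (R2) There is a $c_0>0$ such that, for $\nu$-almost all $(t,u)$, we have $\det(G_IG_I^{\top})\ge c_0$ at $(x^*(t),u)$, where $I=I(x^*(t),u)$. An empty determinant equals 1.

**Remark 2.1.** The usual rank condition for mixed constraints requires the active gradients $h_{j,u}$ to be linearly independent wherever $h\ge0$. By compactness, it makes every $\nu\in\mathcal R$ regular. Definition 2.1 is weaker. For example, it allows a mixed constraint to take over from a control bound at isolated times. It excludes active pure state constraints.

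## 3 Problem approximation

A *step control with $p$ pieces* has the form

$$u^p(t)=\sigma^i,\quad t\in[\tau_{i-1},\tau_i),\quad i=1,\dots,p, \tag{3.1}$$

where $\sigma^i\in\Upsilon$ and $0=\tau_0\le\dots\le\tau_p=T$.

**Problem P$^p$.** Minimize $J$ over the feasible step controls with $p$ pieces.

**Problem $\bar{\rm P}^p$.** Solve Problem P$^p$ with the additional requirement $\tau_i=iT/p$.

Denote the optimal values by $V_p$ and $\bar V_p$. By compactness, they are attained when finite. For $q=0$ and one mixed constraint, Problem P$^p$ is the approximate problem of Loxton et al. (2009).

A sequence $\{u^p\}$, defined for all large $p$, is *accurate* for Problem P$^p$ if each $u^p$ is feasible for that problem and $J(u^p)=V_p+o(1/p)$. Accurate sequences for Problem $\bar{\rm P}^p$ are defined in the same way. Exact solutions form an accurate sequence.

## 4 Multipliers of a regular control

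Fix a regular $\nu\in\mathcal R$ with trajectory $x^*$. The condition in (R1) is open. Hence there is a compact neighbourhood $X$ of $x^*([0,T])$ such that it holds throughout the compact set

$$K:=\{(y,a):y\in X,\ a\in U(y)\}.$$

We regard a function on $K$ also as a function of $z=(s,a)\in\operatorname{supp}\nu$, by setting $y=x^*(s)$.

Where $G_I$ has full row rank, let $Q_I$ be the $r\times m$ matrix whose columns indexed by $I$ form $G_I^\top(G_IG_I^\top)^{-1}$ and whose other columns vanish. Taking $I$ to be the active set, define

$$B:=f_uQ_I,\qquad A:=f_x-Bh_x,\qquad \bar A(t):=\int A\,d\nu_t .$$

These matrices are essentially bounded by (R2). The matrix $A$ linearizes the dynamics when the active constraints are kept active, and $B$ measures the effect of leaving slack in them. Let $R$ solve

$$\dot R=-R\bar A,\qquad R(T)=\mathrm{Id}.$$

Then every Lipschitz function $\xi$ satisfies

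$$\xi(T)=R(t_0)\xi(t_0)+\int_{t_0}^TR\,(\dot\xi-\bar A\xi)\,dt. \tag{4.1}$$

From now on, $C$ and the constants in $O(\cdot)$ may depend on the data and on $\nu$, but never on the parameters $\eta,N,M,p$. Terms written $o(\cdot)$ may depend on $\eta,N,M$.

The next lemma moves a control value $a$ from a state $y$ to a nearby state $x$, while changing the slack by a prescribed vector $e$. Its proof is in the appendix.

**Lemma 4.1.** Let $\eta\in(0,1)$. There are continuous functions $\tilde A,\tilde B,\varepsilon$ on $K$, bounded by $C$, such that $\tilde A+\tilde Bh_x=f_x$, $\varepsilon\ge\eta$, and

$$\int\big(\varepsilon+\|\tilde A-A\|+\|\tilde B-B\|\big)\,d\nu\le C\eta. \tag{4.2}$$

There are also a number $\delta_\eta>0$ and a continuous map $\pi=\pi(x,e\,|\,y,a)\in\mathbb R^r$, Lipschitz in $x$, with the following properties. If $(y,a)\in K$, $e\in\mathbb R^m$ and $\delta:=\|x-y\|+\|e\|\le\delta_\eta$, then:

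(i) $\|\pi-a\|\le C\delta$;

(ii) $h_j(x,\pi)\ge\min\{h_j(y,a)+e_j,\ \delta_\eta\}$ for every $j$;

(iii) $\|f(x,\pi)-f(y,a)-\tilde A(y,a)(x-y)-\tilde B(y,a)e\|\le C\varepsilon(y,a)\,\delta$.

Now suppose that $b\in\mathcal B_0$ and $\nu\in\mathcal M$. Define the costate and the multiplier by

$$\lambda(t):=R(t)^\top\big[\nabla\Phi(x^*(T))-\psi_x(x^*(T))^\top\nabla V(b)\big],\qquad \mu:=B^\top\lambda. \tag{4.3}$$

Let $x'$ be the trajectory of a feasible control, and let $x'+\xi$ be the trajectory of any member of $\mathcal R$. The latter is feasible for the bound $b+\psi(x'(T)+\xi(T))-\psi(x'(T))$, so its cost is at least the value of $V$ there. Expanding both quantities gives

$$\Phi(x'(T))-V(b)\ge-\lambda(T)^\top\xi(T)-o(\|\xi(T)\|) \tag{4.4}$$

as $x'(T)\to x^*(T)$ and $\xi(T)\to0$.

The following lemma is a form of the classical minimum principle. We prove it because we need it for the particular multiplier (4.3).

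**Lemma 4.2.** For $\nu$-almost all $(t,u)$, the point $u$ minimizes $\lambda(t)^\top f(x^*(t),\cdot)$ over $U(x^*(t))$, and

$$\mu\ge0,\qquad \mu^\top h=0,\qquad f_u^\top\lambda=h_u^\top\mu .$$

Moreover, $-\dot\lambda=\int(f_x^\top\lambda-h_x^\top\mu)\,d\nu_t$ almost everywhere.

**Proof.** Let $x^*$ be differentiable at $s\in(0,T)$, let $a\in U(x^*(s))$, and let $\theta>0$ be small. Use $\nu$ before time $s$, and the feedback $\pi(x,0\,|\,x^*(s),a)$ on $[s,s+\theta]$. Afterwards, use the image of $\nu_t$ under $u\mapsto\pi(x,0\,|\,x^*(t),u)$.

By Gronwall's inequality, the resulting trajectory $x^*+\xi$ exists and $\|\xi\|\le C\theta$. The control belongs to $\mathcal R$ by Lemma 4.1(ii). Part (iii), (4.1) and (4.2) give

$$\xi(T)=\theta R(s)\big[f(x^*(s),a)-\dot x^*(s)\big]+O(\eta\theta)+o(\theta).$$

Apply (4.4) with $x'=x^*$, and let $\theta\to0$ and then $\eta\to0$. We obtain

$$\lambda(s)^\top f(x^*(s),a)\ge\lambda(s)^\top\dot x^*(s).$$

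Since $\dot x^*(s)=\int f\,d\nu_s$ almost everywhere, $\nu_s$ is concentrated on minimizers for almost all $s$.

By (R2), the Karush–Kuhn–Tucker conditions apply at $\nu$-almost every point. They give $f_u^\top\lambda=h_u^\top\mu'$, with $\mu'\ge0$ supported on the active set $I$. Multiplying by $Q_I^\top$ shows that $\mu=\mu'$. The last assertion is the equation $-\dot\lambda=\bar A^\top\lambda$. $\square$

While the control is held constant, $h$ changes at the rate $g:=h_xf$. Let $|g|$ be the vector with components $|g_j|$, and define

$$w:=\mu^\top|g|,\qquad S(\nu):=\int_Z\sqrt w\,d\nu,\qquad \bar S(\nu):=\Big(T\int_Z w\,d\nu\Big)^{1/2}. \tag{4.5}$$

Note that $w$ is formed from the trajectory and multiplier of $\nu$ itself.

**Remark 4.1.** On a piece of length $\theta$, a feasible step control must leave an average slack of about $|g_j|\theta/2$ in constraint $j$. At the prices $\mu_j$, this costs $w\theta^2/2$. The next two sections show that this loss cannot be avoided, and that all other losses can be made $o(1/p)$.

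## 5 A lower bound for the cost error

A step control may approach $\nu$ far more slowly than $1/p$, so we cannot expand its cost about $\nu$. Instead, we remove its slack and use the fact that the resulting control cannot beat the optimum.

**Theorem 5.1.** Let $b\in\mathcal B_0$, and let $\nu\in\mathcal M$ be regular. Suppose that feasible controls $u^p$ of the form (3.1) converge to $\nu$ along a subsequence. Then, along that subsequence,

$$\liminf\Big[p\big(J(u^p)-V(b)\big)+\frac1{2p}\sum_{i=1}^p\varphi(\tau_i,\sigma^i)^2\Big]\ge\int\varphi\sqrt w\,d\nu \tag{5.1}$$

for every continuous $\varphi:Z\to[0,\infty)$. In particular,

$$\liminf\ p\big(J(u^p)-V(b)\big)\ge\tfrac12S(\nu)^2. \tag{5.2}$$

**Proof.** Fix $N\ge1$ and $\eta\in(0,1)$. Let $x^p$ be the trajectory of $u^p$. For large $p$, the pair $(x^p,u^p)$ takes values in $K$. A superscript $p$ on a function will mean evaluation along this pair. If $\phi$ is continuous on $[0,T]\times K$, then

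$$\phi^p\to\int\phi\,d\nu_t\quad\text{weakly}^*\text{ in }L^\infty(0,T), \tag{5.3}$$

as one sees by extending $\phi$ continuously.

Set

$$e_j(t):=\min\Big\{h_j^p(t),\ \frac Np\max_K\|g\|\Big\},$$

and apply the feedback $\pi(x,-e(t)\,|\,x^p(t),u^p(t))$ to (2.1). By Lemma 4.1 and Gronwall's inequality, for large $p$ this gives a control in $\mathcal R$ with a trajectory $x^p+\xi$ satisfying

$$\|\xi\|+\|\dot\xi\|\le CN/p,\qquad \dot\xi=\tilde A^p\xi-\tilde B^pe+O(\varepsilon^pN/p).$$

The functions $p\xi$ form a relatively compact set in the uniform norm. Thus (5.3) and (4.2) imply

$$\limsup\Big|p\int_0^T\lambda^\top(\tilde A^p-\bar A)\xi\,dt\Big|\le CN\eta,\qquad\limsup\int_0^T\varepsilon^p\,dt\le C\eta .$$

Let $\tilde\mu$ be the componentwise positive part of $\tilde B^\top\lambda$. Since $\mu\ge0$, the negative part has $\nu$-integral at most $C\eta$. Hence (4.1), (4.4) and (5.3) give

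$$p\big(J(u^p)-V(b)\big)\ge p\int_0^T(\tilde\mu^p)^\top e\,dt-CN\eta-o(1). \tag{5.4}$$

Refine the partition by inserting the multiples of $N/p$. Consider an interval of the refined partition, with length $\theta\in(0,N/p]$, right endpoint $\tau$ and control value $\sigma$. On its closure, $h_j(x^p(\cdot),\sigma)$ is non-negative and has derivative $g_j(x^p(\tau),\sigma)+o(1)$. The term $o(1)$ is uniform over the intervals. Therefore $e_j(t)$ is at least $|g_j(x^p(\tau),\sigma)|-o(1)$ times the distance from $t$ to one of the two endpoints.

Put $\tilde w:=\tilde\mu^\top|g|$. It follows that this interval contributes at least $\frac12p\tilde w\theta^2-o(1)\theta$ to the first term on the right of (5.4), with $\tilde w$ evaluated at $(\tau,x^p(\tau),\sigma)$. Moreover,

$$\tfrac12p\tilde w\theta^2+\frac{\varphi(\tau,\sigma)^2}{2p}\ge\theta\,\varphi(\tau,\sigma)\sqrt{\tilde w}.$$

Sum over the intervals. By uniform continuity and (5.3), the sum of the right-hand sides tends to $\int\varphi\sqrt{\tilde w}\,d\nu$. By (4.2), this differs from $\int\varphi\sqrt w\,d\nu$ by at most $C\|\varphi\|_\infty\sqrt\eta$. At most $pT/N$ intervals end at inserted points. The left-hand side of (5.1) is therefore at least

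$$\int\varphi\sqrt w\,d\nu-C\|\varphi\|_\infty\sqrt\eta-CN\eta-\frac{T\|\varphi\|_\infty^2}{2N}.$$

Letting $\eta\to0$ and then $N\to\infty$ proves (5.1). The choice $\varphi\equiv S(\nu)$ gives (5.2). $\square$

## 6 Constructing step controls

We now show that the lower bound is attained. Let $\rho$ be a positive continuous function on $Z$, which will prescribe the density of switching times. For a regular $\nu$, define

$$\zeta_\rho:=\frac12\int\frac{R(s)B(z)|g(z)|}{\rho(z)}\,d\nu(z)\in\mathbb R^n .$$

If $b\in\mathcal B_0$ and $\nu\in\mathcal M$, then

$$\lambda(T)^\top\zeta_\rho=\frac12\int\frac w\rho\,d\nu. \tag{6.1}$$

We will use the following result of Bárány & Grinberg (1981).

**Lemma 6.1.** Let $C_1,\dots,C_k$ be subsets of the unit ball of $\mathbb R^d$, each containing $0$ in its convex hull. Then there are $c_i\in C_i$ such that $\|c_1+\dots+c_i\|\le2d$ for every $i$.

**Theorem 6.1.** Let $\nu\in\mathcal R$ be regular, and let $\mathcal O$ be a neighbourhood of $\nu$ in $\mathcal Y$.

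(a) If $\int\rho\,d\nu<1$, then for all large $p$ there are step controls $u^p\in\mathcal R\cap\mathcal O$ with $p$ pieces whose trajectories satisfy $p(x^p(T)-x^*(T))\to\zeta_\rho$.

(b) If $q=0$ and $\nu\in\mathcal M$, then for all large $p$ there are controls $u^p\in\mathcal O$, feasible for Problem $\bar{\rm P}^p$, such that $p(J(u^p)-V)\to\frac12\bar S(\nu)^2$.

**Proof.** In case (b), put $\rho\equiv1/T$. Choose a continuous vector function $\varphi$ on $Z$ such that $\|\int\varphi\,d(\nu'-\nu)\|<1$ implies $\nu'\in\mathcal O$. Constants may now depend on $\rho$ and $\varphi$.

Fix a large even integer $M$, and set $\eta:=M^{-2}$ and $\ell:=MT/p$. The multiples of $\ell$ divide $[0,T]$ into *cells*, the last of which may be short. Limits refer to $p\to\infty$ with $M$ fixed.

*Step 1: A schedule of control values.* For $z=(s,a)\in\operatorname{supp}\nu$, let $P(z)$ be the vector that lists the entries of

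$$f(z),\quad\tilde A(z),\quad\tilde A(z)x^*(s),\quad\varepsilon(z),\quad\rho(z),\quad\varphi(z),\quad R(s)\tilde B(z)|g(z)|/\rho(z).$$

In case (b), append the function $\omega_\ell$ defined in Step 5. Then $P$ is continuous, and both its dimension and its norm are at most $C$.

By Carathéodory's theorem, the $\nu$-average of $P$ over a cell is a convex combination of at most $C$ values $P(z_i)$. Here $z_i\in\operatorname{supp}\nu$, and its time component lies in the closed cell. Traverse these points during the first half of the cell, for times proportional to their weights. Traverse them in reverse order during the second half. This defines a step function $z(t)=(s(t),a(t))$ that is even about the midpoint of each cell. At every cell endpoint $t'$,

$$\Big\|\int_0^{t'}P(z(t))\,dt-\int_{[0,t']\times\Upsilon}P\,d\nu\Big\|\le\Delta, \tag{6.2}$$

with $\Delta=0$.

In case (a), cut each interval of this schedule, of length $\vartheta$ say, into $\lceil p\rho(z)\vartheta\rceil$ equal *pieces*. There are at most $p\int\rho\,d\nu+Cp/M$ pieces in total, which is at most $p$ when $M$ is large.

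In case (b), we first move the schedule onto the grid. In a full cell, replace each switching time $t$ in the first half by $(T/p)\lfloor pt/T+\gamma\rfloor$, with a common $\gamma\in[0,1)$, and reflect the result to the second half. This preserves the order of the switching times. It changes the integral of $P$ over the cell by $O(1/p)$, and the change has mean zero over $\gamma$. Use Lemma 6.1 to choose $\gamma$ in each full cell, and use $\gamma=0$ in a short last cell. Then (6.2) holds with $\Delta\le C/p$. The pieces in this case are the $p$ grid intervals.

In both cases, the lengths $\theta$ of the pieces within one schedule interval satisfy

$$\sum\theta^2=\frac{\vartheta}{p\rho(z)}+O(p^{-2}). \tag{6.3}$$

*Step 2: The control.* We define the control and its trajectory $x=x^*+\xi$ piece by piece. On a piece $[\tau,\tau+\theta)$ with scheduled point $z=(s,a)$, use

$$\sigma:=\pi(x(\tau),e\,|\,x^*(s),a),\qquad e_j:=\theta\big(\max\{-g_j(z),0\}+\eta\big).$$

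Put $\hat A(t):=\int\tilde A\,d\nu_t$ and

$$\beta(t):=\int_0^t\big(f(z)-\dot x^*\big)\,dt',\qquad W(t):=\int_0^t\big(\tilde A(z)-\hat A\big)\,dt'.$$

By (6.2), both functions are $O(\ell)$ everywhere and $O(\Delta)$ at cell endpoints.

As long as Lemma 4.1 applies, its part (i) gives $\|\dot\xi(t)-\dot\beta(t)\|\le C(\ell+\max_{[0,t]}\|\xi\|)$. Gronwall's inequality then yields

$$\xi=O(\ell),\qquad\dot\xi=\dot\beta+O(\ell). \tag{6.4}$$

By induction, the lemma applies on every piece when $p$ is large. On each piece, part (ii) gives

$$h_j(x(t),\sigma)\ge e_j+(t-\tau)\big(g_j(z)-o(1)\big)\ge0,$$

so the control belongs to $\mathcal R$. Since $(t,\sigma)$ is within $O(\ell)$ of $z(t)$, (6.2) shows that the control also belongs to $\mathcal O$ for large $p$.

Expand $f(x(t),\sigma)$ about $x(\tau)$, and use part (iii) and the identity $f_x=\tilde A+\tilde Bh_x$. For large $p$, we obtain

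$$\dot x(t)=f(z)+\tilde A(z)\big(x(t)-x^*(s)\big)+\tilde B(z)\big[e+(t-\tau)g(z)\big]+O(\varepsilon(z)\ell).$$

The bracket has integral $\frac12\theta^2|g(z)|+O(\eta\theta^2)$ over the piece. Substitute this into (4.1), replacing $R(t)$ by $R(s)$ in the term containing $\tilde B$. By (4.2), (6.2) and (6.3),

$$\xi(T)=\frac{\zeta_\rho}p+E_1+E_2+O\Big(\frac1{Mp}\Big)+o\Big(\frac1p\Big), \tag{6.5}$$

where

$$E_1:=\int_0^TR\,\dot W\xi\,dt,\qquad E_2:=\int_0^TR\big[\dot\beta+\tilde A(z)\big(x^*(t)-x^*(s)\big)\big]\,dt .$$

*Step 3: The term $E_1$.* On a cell $\mathcal C$ with midpoint $c$, split functions into their even and odd parts about $c$. Let $\kappa_{\mathcal C}$ be the sum of the $L^1(\mathcal C)$ norms of the odd parts of $\dot x^*$, $\hat A$ and $\dot R$. Approximating these three fixed functions in $L^1$ by continuous functions shows that

$$\sum_{\mathcal C}\kappa_{\mathcal C}=o(1).$$

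Because $z(\cdot)$ is even, the odd parts of $\dot\beta$ and $\dot W$ also have $L^1(\mathcal C)$ norm at most $\kappa_{\mathcal C}$.

Let $Y$ be any of $x^*,\beta,W$. The even part of $Y-Y(c)$ is $O(\kappa_{\mathcal C})$, and its odd part is $O(\ell)$. Hence, if $\phi$ is any of $\dot\beta,\dot W,\dot R$, then

$$\int_{\mathcal C}\phi\otimes\big(Y-Y(c)\big)\,dt=O(\ell\kappa_{\mathcal C}). \tag{6.6}$$

Evaluating the even part at the ends of the cell also shows that $W(c)$ and $\beta(c)$ are $O(\Delta+\kappa_{\mathcal C})$.

Integration by parts and (6.4) give $E_1=-\int RW\dot\beta\,dt+O(\ell^2)$. Freezing $R$ on each cell costs a further $O(\ell^2)$. By (6.6),

$$\int_{\mathcal C}W\dot\beta\,dt=W(c)\int_{\mathcal C}\dot\beta\,dt+O(\ell\kappa_{\mathcal C})=O(\Delta^2+\ell\kappa_{\mathcal C}).$$

There are $O(p/M)$ cells, so $pE_1=O(1/M)+o(1)$.

*Step 4: The term $E_2$ in case (a).* Here $\Delta=0$. By (6.6) and the bound on $\beta(c)$,

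$$\int_0^TR\dot\beta\,dt=-\int_0^T\dot R\beta\,dt=o(\ell).$$

The integrals of $\tilde A$ and $\tilde Ax^*(s)$ are matched exactly on each cell. Therefore

$$\int_{\mathcal C}\tilde A(z)\big(x^*(t)-x^*(s)\big)\,dt=\int_{\mathcal C}\dot W\big(x^*(t)-x^*(c)\big)\,dt=O(\ell\kappa_{\mathcal C}).$$

Freezing $R$ again gives $E_2=o(\ell)$. Thus, by (6.5),

$$\limsup_{p\to\infty}\|p\,\xi(T)-\zeta_\rho\|\le C/M .$$

Letting $M$ tend to infinity sufficiently slowly with $p$ proves (a).

*Step 5: The term $E_2$ in case (b).* Let $H(t):=\min_{u\in U(x^*(t))}\lambda(t)^\top f(x^*(t),u)$. For $z=(s,a)$ with $a\in U(x^*(s))$, put

$$\Omega(t,z):=\lambda(t)^\top\big[f(z)+\tilde A(z)\big(x^*(t)-x^*(s)\big)\big]-H(t).$$

When $|t-s|$ is small, $\pi(x^*(t),0\,|\,x^*(s),a)$ belongs to $U(x^*(t))$. Hence

$$\Omega(t,z)\ge-C\varepsilon(z)|t-s|. \tag{6.7}$$

Taking $a$ to be a minimizer at time $s$ shows that $H$ is Lipschitz. Thus $\Omega$ is continuous, and uniformly Lipschitz in $t$. By Lemma 4.2, $\Omega(s,z)=0$ on $\operatorname{supp}\nu$. The function

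$$\omega_\ell(z):=\ell^{-1}\max\{|\Omega(t,z)|:t\in[0,T],\ |t-s|\le\ell\}$$

is therefore continuous and bounded by $C$ on $\operatorname{supp}\nu$. It does not depend on the schedule, so it can be used in Step 1.

If $z\in\operatorname{supp}\nu$ and $\lambda,x^*,H$ are differentiable at $s\in(0,T)$, then (6.7) forces $|\partial_t\Omega(s,z)|\le C\varepsilon(z)$. Fatou's lemma gives $\limsup_{\ell\to0}\int\omega_\ell\,d\nu\le C\eta$. Since $H=\lambda^\top\dot x^*$ almost everywhere, (6.2) yields

$$|\lambda(T)^\top E_2|=\Big|\int_0^T\Omega(t,z(t))\,dt\Big|\le\ell\Big(\int\omega_\ell\,d\nu+\Delta\Big)\le C\eta\ell+o(\ell).$$

Now $J(u^p)-V=\lambda(T)^\top\xi(T)+o(\ell)$. By (6.1) and (6.5),

$$p\big(J(u^p)-V\big)=\tfrac12\bar S(\nu)^2+O(1/M)+o(1).$$

Letting $M$ tend to infinity slowly proves (b). $\square$

The controls in part (a) may violate (2.3) by $O(1/p)$, and we have assumed no controllability with which to correct this. We avoid the correction by using controls constructed for a neighbouring value of $b$.

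**Theorem 6.2.** There is a set $\mathcal B\subset\mathcal B_0$, containing almost every $b$ with $V(b)<\infty$, with the following property. If $b\in\mathcal B$, then every regular $\nu\in\mathcal M$ is the limit of controls $u^p$, feasible for Problem P$^p$, such that

$$p\big(J(u^p)-V(b)\big)\to\tfrac12S(\nu)^2 .$$

For $q=0$ there is no exception.

**Proof.** Let $\mathcal O$ belong to a countable base of $\mathcal Y$, and let $\gamma_0\in\mathbb Q$, $\gamma\in\mathbb Q^q$ and $p_0\in\mathbb N$. Define $\mathcal G=\mathcal G(\mathcal O,\gamma_0,\gamma,p_0)$ to be the set of $b'$ with $V(b')<\infty$ such that, for each $p\ge p_0$, some step control in $\mathcal R\cap\mathcal O$ with $p$ pieces satisfies

$$J\le V(b')+\gamma_0/p,\qquad\psi(x(T))\le b'+\gamma/p. \tag{6.8}$$

By the Lebesgue density theorem, applied to the closure of $\mathcal G$, all $b\in\mathcal G$ outside a null set satisfy

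$$\operatorname{dist}(b+v,\mathcal G)=o(\|v\|),\qquad v\to0. \tag{6.9}$$

Remove these countably many null sets from $\mathcal B_0$ to obtain $\mathcal B$. Nothing is removed if $q=0$.

Let $b\in\mathcal B$, let $\nu\in\mathcal M$ be regular, let $\mathcal O$ be a basic neighbourhood of $\nu$, and let $k>\frac12S(\nu)^2$. For small $\delta>0$, the function $\rho=(\sqrt w+\delta)/(S(\nu)+2\delta T)$ satisfies

$$\int\rho\,d\nu<1,\qquad\frac12\int\frac w\rho\,d\nu<k .$$

Approximating it in $L^1(\nu)$ by continuous functions with a common positive lower bound, we obtain a continuous $\rho>0$ with the same two properties.

Choose rational $\gamma_0$ and $\gamma$ slightly larger than $\nabla\Phi^\top\zeta_\rho$ and $\psi_x\zeta_\rho$, with derivatives taken at $x^*(T)$. By (4.3) and (6.1), we can arrange that $\gamma_0-\nabla V(b)^\top\gamma<k$. Theorem 6.1(a) shows that $b\in\mathcal G(\mathcal O,\gamma_0,\gamma,p_0)$ for some $p_0$.

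Take $\gamma'>\gamma$ componentwise with $\gamma_0-\nabla V(b)^\top\gamma'<k$. By (6.9), there are points $b^p=b-\gamma'/p+o(1/p)$ in $\mathcal G$. For large $p$, the control that (6.8) provides for $b'=b^p$ satisfies (2.3). Its cost is at most

$$V(b^p)+\gamma_0/p\le V(b)+k/p .$$

A diagonal choice over $\mathcal O$ and $k$ gives $u^p\to\nu$ with the required upper limit. The lower limit is (5.2). $\square$

## 7 Convergence of the suboptimal controls

We can now prove the main result.

**Theorem 7.1.** Let $b\in\mathcal B$, and suppose that every $\nu\in\mathcal M$ is regular. Then $S$ attains a minimum $S_*$ on $\mathcal M$, and the following statements hold.

(i) Problem P$^p$ is feasible for all large $p$, and

$$V_p=V(b)+\frac{S_*^2}{2p}+o\Big(\frac1p\Big).$$

(ii) Every cluster point in $\mathcal Y$ of an accurate sequence minimizes $S$ over $\mathcal M$. Conversely, every minimizer is the limit of an accurate sequence.

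(iii) Suppose that $S_*>0$ and that an accurate sequence converges to $\nu$ along a subsequence. Then, along that subsequence,

$$\frac1p\sum_{i=1}^p\delta_{(\tau_i,\sigma^i)}\to\frac{\sqrt w}{S_*}\,\nu\quad\text{weakly on }Z .$$

**Proof.** Put $S_*:=\inf_{\mathcal M}S$. Theorem 6.2 gives feasibility for large $p$, and $\limsup p(V_p-V(b))\le\frac12S_*^2$.

Every subsequence of an accurate sequence has a further subsequence that converges in $\mathcal Y$. Its limit $\nu$ is feasible and has cost $V(b)$, so $\nu\in\mathcal M$. Along this further subsequence, (5.2) gives

$$\tfrac12S_*^2\le\tfrac12S(\nu)^2\le\liminf p\big(V_p-V(b)\big)\le\limsup p\big(V_p-V(b)\big)\le\tfrac12S_*^2 .$$

This proves attainment, (i), and the first half of (ii). The second half follows from (i) and Theorem 6.2.

For (iii), let the probability measure $\varrho$ be a cluster point of the empirical measures. By (5.1),

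$$\tfrac12S_*^2+\tfrac12\int\varphi^2\,d\varrho-\int\varphi\sqrt w\,d\nu\ge0$$

for all continuous $\varphi\ge0$, with equality for $\varphi\equiv S_*$. The first variation at this constant must vanish. Hence $S_*\int\phi\,d\varrho=\int\phi\sqrt w\,d\nu$ for every continuous $\phi$. $\square$

**Corollary 7.1.** Under the hypotheses of Theorem 7.1, all accurate sequences converge in $L^1$ if and only if $S$ has exactly one minimizer on $\mathcal M$ and this minimizer is ordinary. If no minimizer is ordinary, then no accurate sequence has a subsequence that converges in $L^1$ or almost everywhere.

**Proof.** For an ordinary limit, convergence in $\mathcal Y$ is equivalent to convergence in $L^1$, and is implied by convergence almost everywhere. Two accurate sequences can be interlaced to form a third. Both assertions now follow from Theorem 7.1(ii) and the compactness of $\mathcal Y$. $\square$

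**Remark 7.1.** Loxton et al. (2009) suggest increasing $p$ until the optimal cost changes little. If $S_*>0$, then Theorem 7.1(i) justifies this rule when $p$ is doubled, because $(V_{2p}-V(b))/(V_p-V_{2p})\to1$.

**Theorem 7.2.** Let $q=0$, let Problem P be feasible, and suppose that every $\nu\in\mathcal M$ is regular. Then $\bar S$ attains a minimum $\bar S_*$ on $\mathcal M$. Parts (i) and (ii) of Theorem 7.1 hold for Problem $\bar{\rm P}^p$, with $\bar V_p$ and $\bar S$ in place of $V_p$ and $S$.

**Proof.** For equally spaced switching times, the second term in (5.1) tends to $(2T)^{-1}\int\varphi^2\,d\nu$. Letting $\varphi\to T\sqrt w$ in $L^2(\nu)$ gives (5.2) with $\bar S$ in place of $S$. Theorem 6.1(b), with a diagonal choice over $\mathcal O$, replaces Theorem 6.2. The proof of Theorem 7.1 then applies. $\square$

**Remark 7.2.** We have $S\le\bar S$, and the two functionals vanish together. Hence, when $\bar S_*>0$, optimizing the switching times divides the leading error by exactly $(\bar S_*/S_*)^2$ and leaves its order unchanged.

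The next result shows that the selection can reject an optimal control that is singular along an active constraint.

**Theorem 7.3.** Assume the hypotheses of Theorem 7.1. Let $f$ be affine in $u$, and let $h(x,u)=h^0(x)+Du$ with $D$ constant. Let $u^*\in\mathcal M$ be ordinary, with trajectory $x^*$ and multiplier $\mu(t)$, and put

$$w_t(u):=\mu(t)^\top|g(x^*(t),u)|,\qquad u\in\mathbb R^r .$$

Suppose that, for $t$ in a set of positive measure, $\nabla w_t(u^*(t))$ exists and is not a linear combination of the active rows of $D$. Then no subsequence of an accurate sequence for Problem P$^p$ converges to $u^*$ in $L^1$.

**Proof.** The function $w_t$ is convex and piecewise affine, so it is affine near any point of differentiability. At each of the given times, we can therefore find a small vector $v$ in the kernel of the active rows such that $u^*(t)\pm v\in U(x^*(t))$ and the numbers $w_t(u^*(t)\pm v)$ are distinct, with mean $w_t(u^*(t))$. There are finitely many such kernels, and $v$ can be taken from a countable dense subset of each. Hence a single $v$ works on a set of positive measure.

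On this set, let $\nu_t:=\frac12(\delta_{u^*(t)+v}+\delta_{u^*(t)-v})$. Elsewhere, let $\nu_t:=\delta_{u^*(t)}$. Then $\nu$ has trajectory $x^*$, so it belongs to $\mathcal M$ and is regular.

Let $\lambda$ be the costate of $u^*$. The relation $f_u^\top\lambda=D^\top\mu(t)$ does not involve $u$, and the constraints active at $u^*(t)$ remain active at $u^*(t)\pm v$. Thus $B^\top\lambda=\mu(t)$ holds $\nu$-almost everywhere. Since $f_x^\top\lambda-h_x^\top\mu(t)$ is affine in $u$, the function $\lambda$ solves the linear costate equation of $\nu$. The two controls therefore have the same costate and multiplier.

Strict concavity of the square root now gives $S(\nu)<S(u^*)$. The conclusion follows from Theorem 7.1(ii). $\square$

## 8 An example—persistent oscillation

Let $0<\alpha<1$. Choose $u_1(t)\in[-1,1]$ and $u_2(t)\in[-2,2]$ to minimize

$$\int_0^1\big[(x_1(t)-\alpha t)^2+x_1(t)-u_2(t)\big]\,dt$$

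subject to

$$\dot x_1=u_1,\qquad x_1(0)=0,\qquad x_1(t)-u_2(t)\ge0 .$$

To put this in the form of Problem P, let $x_2$ be time, let $x_3$ be the accumulated cost, and set $\Phi=x_3$. Cutting off $f$ outside a ball that contains all trajectories ensures Assumption 2.1. Since $|x_1|\le1$, the active gradients are always independent.

The problem is convex, and its unique optimal ordinary control is $u^*(t)=(\alpha,\alpha t)$, with cost zero. Assumption 6.1 of Loxton et al. (2009) holds with the strictly feasible control $(\alpha,\alpha t-1)$.

The set $\mathcal M$ consists of the relaxed controls for which, at almost every time, $u_2=\alpha t$ and $u_1$ has mean $\alpha$. Lemma 4.2 shows that the mixed constraint has multiplier 1. Hence $w=|u_1|$ and

$$S(\nu)=\int\sqrt{|u_1|}\,d\nu\ge\int u_1\,d\nu=\alpha ,$$

with equality exactly when $u_1\in\{0,1\}$ holds $\nu$-almost everywhere. By Theorem 7.1, the solutions $u^p$ of Problem P$^p$ converge in $\mathcal Y$ to

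$$\nu_t=(1-\alpha)\,\delta_{(0,\alpha t)}+\alpha\,\delta_{(1,\alpha t)} .$$

Together with Theorem 7.2, this gives

$$\|u^p_1-u_1^*\|_{L^1}\to2\alpha(1-\alpha),\qquad V_p\sim\frac{\alpha^2}{2p},\qquad\bar V_p\sim\frac{\alpha}{2p}.$$

By (5.2), any feasible step controls that do converge to $u^*$ have cost at least $(\alpha+o(1))/(2p)$. Oscillation thus lowers the error by the factor $\alpha$, which can be arbitrarily small. The gain arises because $u_2$ can stay on the constraint at no loss while $x_1$ is at rest.

**Theorem 8.1.** Write the data of this example as $f=f_0(x)+u_1f_1(x)+u_2f_2(x)$, with mixed constraint $h^0(x)-u_2\ge0$. Perturb $f_0,f_1,f_2,h^0,\Phi$ by functions that are sufficiently small in $C^2(\mathbb R^3)$. Then no subsequence of the solutions of Problem P$^p$ converges in $L^1$.

**Proof.** In this proof, $o(1)$ refers to the size of the perturbation and is uniform in $t$. We still have $|h^0|<2$ along all trajectories. Hence the problem is feasible and every control in $\mathcal R$ is regular.

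An $L^1$ limit would be an optimal ordinary control $u^*$. By compactness of $\mathcal Y$, its trajectory is $(\alpha t,t,0)+o(1)$. The unperturbed $f$ and $h$ do not involve $x_3$, so $\lambda_3=1+o(1)$ and $\lambda^\top f_2=-1+o(1)$. By Lemma 4.2, $u_2^*=h^0(x^*)$ almost everywhere, and the multiplier of the mixed constraint is $-\lambda^\top f_2>0$. It follows that $\lambda$ is the costate of the single-input system $\dot x=F+u_1f_1$, where $F:=f_0+h^0f_2$.

The switching function $\phi:=\lambda^\top f_1$ has a Lipschitz derivative. Comparison with the unperturbed data gives

$$\phi=o(1),\qquad\ddot\phi=\lambda^\top\big[F+u_1^*f_1,[F,f_1]\big]=-2(u_1^*-\alpha)+o(1),$$

where $[\cdot,\cdot]$ is the Lie bracket. Where $\phi\ne0$, we have $u_1^*=-\operatorname{sign}\phi$, so $|\phi|$ has second derivative at least $1-\alpha$ almost everywhere on that set.

Suppose that $\phi(t_0)\ne0$ for some $t_0\in[1/4,3/4]$. Moving for a time $1/4$ in a direction in which $|\phi|$ does not initially decrease gives $|\phi|\ge(1-\alpha)/32$. This contradicts $\phi=o(1)$.

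Thus $\phi=0$ on $[1/4,3/4]$, and $u_1^*=\alpha+o(1)$ almost everywhere on this interval. There, only the mixed constraint is active, and its row in $D$ is $(0,-1)$. Its rate of change satisfies $g=\alpha+o(1)$ and $\partial g/\partial u_1=1+o(1)$. Theorem 7.3 applies and excludes $u^*$ as a limit. $\square$

## Conclusion

For problems whose optimal relaxed controls are regular, one explicit functional governs control parametrization with variable switching times. Its minimum gives the first-order cost error, and its minimizers are exactly the possible limits of accurate sequences. When the minimum is positive, its integrand gives the density of the switching times. The convergence of controls assumed in Theorem 6.3 of Loxton et al. (2009) fails on an open set of control-affine problems, and solving the approximate problems more precisely does not restore it.

Our results concern global solutions, and terminal inequality constraints are covered only for almost every right-hand side. Active pure state constraints and terminal equality constraints are not covered. In particular, the cost convergence theorem of Loxton et al. (2009), which needs no rank condition, applies to some problems that ours does not.

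## Appendix

**Proof of Lemma 4.1.** By (R1) on $K$ and a partition of unity, there is a continuous $d:K\to\mathbb R^r$ such that $h_{j,u}d>\|h_{j,x}\|+1$ wherever $h_j=0$. This function does not depend on $\eta$.

Regard $\nu$ as a measure on $K$. For each index set $I$, consider the Borel set on which the active set is $I$ and $\det(G_IG_I^\top)\ge c_0$. These sets are disjoint, and by (R2) they carry $\nu$. Choose compact subsets $K_I$ of them that together omit mass at most $\eta$.

Next, choose continuous functions $\chi_I:K\to[0,1]$ with disjoint supports, such that $\chi_I=1$ on $K_I$ and

$$\det(G_IG_I^\top)\ge c_0/2,\qquad h_j>0\quad(j\notin I)$$

on the support of $\chi_I$. Define

$$\chi:=\sum_I\chi_I,\quad\tilde Q:=\sum_I\chi_IQ_I,\quad\tilde B:=f_u\tilde Q,\quad\tilde A:=f_x-\tilde Bh_x,\quad\varepsilon:=1-\chi+\eta .$$

These functions are continuous and bounded independently of $\eta$. On each $K_I$ we have $\tilde A=A$, $\tilde B=B$ and $\varepsilon=\eta$. This proves (4.2).

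With all coefficients evaluated at $(y,a)$, and $\delta=\|x-y\|+\|e\|$, set

$$\pi:=a+\tilde Q\big(e-h_x(x-y)\big)+\varepsilon\delta\,d .$$

Part (i) is immediate. The first-order Taylor remainders of $f$ and $h$ at $(y,a)$ are $o(\delta)$, uniformly on $K$. They are therefore at most $\eta\delta$ if $\delta_\eta$ is small. This proves (iii).

By compactness, there is a $\kappa>0$ such that $h_j(y,a)\le\kappa$ implies both $h_{j,u}d\ge\|h_{j,x}\|+1$ and $\chi_I=0$ for every $I$ not containing $j$. At such a point, $h_{j,u}\tilde Q$ is $\chi$ times the $j$th unit row vector. Consequently,

$$\begin{aligned}h_j(x,\pi)&\ge h_j(y,a)+e_j+(1-\chi)\big(h_{j,x}(x-y)-e_j\big)+\varepsilon\delta\big(\|h_{j,x}\|+1\big)-\eta\delta\\&\ge h_j(y,a)+e_j .\end{aligned}$$

If instead $h_j(y,a)>\kappa$, then $h_j(x,\pi)\ge\kappa/2\ge\delta_\eta$ once $\delta_\eta$ is small enough. This proves (ii). $\square$
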